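\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Telescoping Proof of the Regret Bounds of Binary Sampling for Univariate Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Gokcesu and Gokcesu on binary sampling: on $[0,1]$, its cumulative regret after $T$ queries is at most $L\log(3T)$ for $L$-Lipschitz continuous objectives and at most $2.25H$ for $H$-Lipschitz smooth ones. We charge each query to the adjacent gap on the side of a minimizer. The charges telescope, so there is no need to count dyadic levels or to identify a worst-case order of queries. The argument gives the stronger bounds $3L$ and $2H$. We also settle the two extensions stated in the original paper, which assume regularity only at local extrema. The polynomial extension is false for every exponent $p>1$, while the convex extension holds for continuous objectives.
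\end{abstract}

\section{Introduction}
\subsection{Motivation}
When every evaluation of an unknown function is paid for as a loss, an optimization method is judged by its cumulative regret, the total excess of its evaluations over the minimum. Binary sampling \cite{source} is a particularly cheap method for this problem. It scores each interval between neighboring queries and bisects the interval with the lowest score.

The original analysis charges a query to the length of the interval that it bisects. These intervals are nested, so a region is charged again at every scale, and the overlaps have to be counted. The intervals that remain at the end of the run do not overlap. We show that they are enough to pay for all the queries.

\subsection{Related Works}
Piyavskii \cite{piyavskii} and Shubert \cite{shubert} proposed querying the minimizer of a Lipschitz lower envelope. Hansen et al.\ \cite{hansen} bounded the number of queries that this method needs for a given accuracy by an integral of the inverse suboptimality. Gokcesu and Gokcesu \cite{ps} bounded its cumulative regret by $O(L\log T)$ for Lipschitz continuous functions and by $O(H)$ for Lipschitz smooth ones.

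The same authors introduced binary sampling in \cite{source}. Their proof has three lemmas. The first says that a score bounds the objective from below on its whole interval. The second bounds the regret of one query, using an auxiliary intersection point and convexity. The third identifies the worst order of bisections and counts them level by level. A series is then summed for each function class. Their multivariate work \cite{multi} uses the same kind of count.

The closest work to ours is that of Ozaki and Liu \cite{ozaki}, who prove the bound $2L$ for the Piyavskii--Shubert algorithm. They adjoin an optimizer to the queries, sort the points, and sum over adjacent pairs. We use this device too, and the credit for it is theirs. Their key inequality says that the regrets of two queries add up to at most $3L$ times their distance. It fails for binary sampling, for instance at the queries $3/4$ and $1$ when $f(x)=|x-1/3|$ and $L=1$. We use instead a low point supplied by the parent of each gap, and we treat smooth functions by telescoping squared distances.

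Our Lemma~\ref{lem:split} is the standard optimism argument, as in Munos \cite{munos}. No result of these works is used without proof.

\subsection{Contributions and Organization}
\begin{enumerate}
\item Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the method, and prove the one property of the scores that the main proof needs.
\item Section~\ref{sec:regret} finds a point of small regret near every query.
\item Sections~\ref{sec:lip} and~\ref{sec:smooth} finish the proof of the main result of \cite{source} (its Theorems 1 and 2), with the improved bounds $3L$ and $2H$.
\item Sections~\ref{sec:poly} and~\ref{sec:convex} are not needed for the main result. They disprove the polynomial extension of \cite{source}, recover it under a stronger hypothesis, and prove the convex extension.
\end{enumerate}

\section{Problem Definition}\label{sec:problem}
Let $f:[0,1]\to\mathbb{R}$ be continuous, and fix a global minimizer $x_*$. The regret of a point $x$ and the cumulative regret of the queries $x_1,\ldots,x_T$ are
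\begin{align*}
u(x)=f(x)-f(x_*),\qquad R_T=\sum_{t=1}^T u(x_t).
\end{align*}
Logarithms are in base $2$, as in \cite{source}, and $|I|$ is the length of an interval $I$.

The method is given a nondecreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$, which is written $Cd(\cdot)$ in \cite{source}. That paper works throughout under the following condition.

\begin{definition}\label{def:reg}
The function $f$ is $\phi$-regular if
\begin{align*}
|f(x)-f(e)|\leq\phi(|x-e|)
\end{align*}
for every $x\in[0,1]$ and every local extremum $e\in[0,1]$ of $f$.
\end{definition}

Lemmas~\ref{lem:split} and~\ref{lem:gap} need only the case $e=x_*$, namely
\begin{align}
u(x)\leq\phi(|x-x_*|)\quad\text{for all }x\in[0,1].\label{eq:star}
\end{align}

\section{The Binary Sampling Method}\label{sec:algorithm}
\subsection{Algorithmic Framework}
A \emph{gap} is a closed interval between two neighboring queries. The method of \cite{source} runs as follows.
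\begin{enumerate}
\item Query $0$ and $1$.
\item Give each current gap $[a,b]$ the score
\begin{align*}
\min(f(a),f(b))-\phi\left(\frac{b-a}{2}\right).
\end{align*}
\item \emph{Split} a gap of lowest score by querying its midpoint, and go back to Step 2.
\end{enumerate}
Ties may be broken arbitrarily.

\subsection{The Score of a Split Interval}
\begin{lemma}\label{lem:split}
Under \eqref{eq:star}, every split interval of length $2h$ has an endpoint $y$ with $u(y)\leq\phi(h)$.
\end{lemma}
\begin{proof}
At the time of the split, some gap contains $x_*$. One of its endpoints is within half its length of $x_*$, so its score is at most $f(x_*)$ by \eqref{eq:star}. The lowest score is therefore at most $f(x_*)$, which is the claim.
\end{proof}

\section{General Cumulative Regret Analysis}\label{sec:regret}
Stop after $T$ queries. List $x_*$ and the queries to its right as
\begin{align*}
x_*=z_0<z_1<\cdots<z_n,
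\end{align*}
and put $h_i=z_i-z_{i-1}$. The queries to the left of $x_*$ are handled by the mirror image of each argument.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:star}, for each $1\leq i\leq n$ there is a point $y_i$ with
\begin{align*}
z_i-2h_i\leq y_i\leq z_i+h_i\quad\text{and}\quad u(y_i)\leq\phi(h_i).
\end{align*}
\end{lemma}
\begin{proof}
Take $y_1=x_*$. For $i\geq2$, the gap $[z_{i-1},z_i]$ is not $[0,1]$, so it is one half of a split interval. Apply Lemma~\ref{lem:split} to that interval.
\end{proof}

\section{Results for Various Function Classes}\label{sec:examples}
\subsection{Lipschitz Continuous Functions}\label{sec:lip}
\begin{theorem}\label{thm:lip}
Let $|f(x)-f(y)|\leq L|x-y|$ for all $x,y$, and let $\phi(r)=Lr$. Then, for every $T\geq1$,
\begin{align*}
R_T\leq L\min\{3,\log(3T)\}.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gap},
\begin{align*}
u(z_i)\leq u(y_i)+2Lh_i\leq3L(z_i-z_{i-1}).
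\end{align*}
The queries to the right of $x_*$ thus cost at most $3L(1-x_*)$, and those to the left at most $3Lx_*$. Hence $R_T\leq3L$. For $T\geq3$ we have $3<\log(3T)$, and for $T\leq2$ we have $R_T\leq u(0)+u(1)\leq L$.
\end{proof}

This contains \cite[Theorem 1]{source}. It also shows that binary sampling, like the Piyavskii--Shubert algorithm \cite{ozaki}, has bounded regret on this class.

\subsection{Lipschitz Smooth Functions}\label{sec:smooth}
Here $\phi(r)=Hr^2$. The condition $f'(x_*)=0$ below is automatic at an interior minimizer. At a boundary minimizer it follows from Definition~\ref{def:reg}, so it adds nothing to the assumptions of \cite{source}.

\begin{theorem}\label{thm:smooth}
Let $|f'(x)-f'(y)|\leq2H|x-y|$ for all $x,y$, and let $f'(x_*)=0$. Then, for every $T\geq1$,
\begin{align*}
R_T\leq2H.
\end{align*}
\end{theorem}
\begin{proof}
Move the origin to $x_*$, so that the domain becomes $[-a,1-a]$ with $0\leq a\leq1$. Since $|u'(x)|\leq2H|x|$,
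\begin{align}
|u(x)-u(y)|\leq H|x^2-y^2|\quad\text{whenever }xy\geq0.\label{eq:squares}
\end{align}
In particular, \eqref{eq:star} holds. We claim that
\begin{align}
u(z_i)\leq2H(z_i^2-z_{i-1}^2).\label{eq:tele}
\end{align}
Write $z,h,y$ for $z_i,h_i,y_i$. If $z\leq2h$, then $z_{i-1}\leq z/2$, and \eqref{eq:tele} follows from $u(z)\leq Hz^2$. If $z>2h$, then $y>0$, and Lemma~\ref{lem:gap} with \eqref{eq:squares} gives
\begin{align*}
u(z)&\leq Hh^2+H\max\{4zh-4h^2,\;2zh+h^2\}\\
&\leq H(4zh-2h^2),
\end{align*}
which is \eqref{eq:tele}. Summing on both sides of the origin yields $R_T\leq2H(1-a)^2+2Ha^2\leq2H$.
\end{proof}

This improves the bound $2.25H$ of \cite[Theorem 2]{source}, and it equals the bound quoted there for the Piyavskii--Shubert algorithm.

\begin{remark}
If $A=|f'(x_*)|>0$, no bound in terms of $H$ alone is possible, since $f(x)=Ax$ has $R_2=A$. The same proof then gives $R_T\leq2H+2A$. Indeed, $x_*\in\{0,1\}$ is an endpoint of a gap, so both lemmas remain valid. The right side of \eqref{eq:squares} gains $A|x-y|$, and that of \eqref{eq:tele} gains $2Ah_i$.
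\end{remark}

The proof of the main result is now complete. We turn to the two extensions.

\subsection{Polynomial Extension}\label{sec:poly}
For $\phi(r)=Kr^p$ with $p>1$, Theorem 3 of \cite{source} asserts that every $\phi$-regular function satisfies
\begin{align}
R_T\leq\frac{K}{2^p}+K\,\frac{1-(2T)^{1-p}}{1-2^{1-p}},\label{eq:claimed}
\end{align}
which is bounded in $T$. The underlying single-query estimate \cite[Lemma 2]{source} applies the regularity condition at points that need not be extrema. Between its extrema, however, a $\phi$-regular function may be arbitrarily steep.

\begin{theorem}\label{thm:counter}
Let $p\geq1$, $\phi(r)=r^p$, and $T=2^N+1$ for an integer $N\geq2$. There is a continuous $\phi$-regular function with $R_T\geq4^{-p}N/2$.
\end{theorem}
\begin{proof}
Put $\eta=2^{-N}$, $c=4^{-p}$ and $\epsilon=\eta^p/2\leq c/2$. Define
\begin{align*}
f(x)=\begin{cases}
\epsilon x^p,&0\leq x\leq1/2,\\
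c-\epsilon(1-x)^p,&1/2+\eta\leq x\leq1,
\end{cases}
\end{align*}
and interpolate linearly in between. Then $f$ increases strictly from $0$ to $c$, so its only local extrema are $e=0$ and $e=1$. The inequality of Definition~\ref{def:reg} holds for $|x-e|\leq1/4$ because $\epsilon\leq1$, and for $|x-e|\geq1/4$ because $c=\phi(1/4)$.

From the third query until $1/2+\eta$ is queried, the gap starting at $1/2$ has length at least $2\eta$. Its score is at most $\epsilon2^{-p}-\eta^p<-\eta^p/2$. Any gap of length at most $\eta$ has score at least $-\eta^p/2$, so no such gap is split during this period. All these queries are therefore multiples of $\eta$, of which there are only $T$ in $[0,1]$.

It follows that $1/2+\eta$ is queried by time $T$, and hence so are all the points $1/2+2^{-k}$ with $1\leq k\leq N$. Each costs at least $c/2$.
\end{proof}

Thus \eqref{eq:claimed} is false for every $p>1$ under its stated hypothesis. So is the general bound \cite[Lemma 3]{source} from which it was derived.

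\begin{remark}
Both bounds become true if $\phi$ is convex and strictly increasing and $u=\phi\circ v$ for a $1$-Lipschitz function $v\geq0$. In the polynomial case this says that $(u/K)^{1/p}$ is $1$-Lipschitz. Then $v(x_*)=0$, so \eqref{eq:star} holds. By Lemma~\ref{lem:split}, the midpoint $m$ of a split interval $J$ has $v(m)\leq|J|$, that is, $u(m)\leq\phi(|J|)$.

The count of \cite{source} now applies. We have $u(0)+u(1)\leq\phi(1)$ and $u(1/2)\leq\phi(1/2)$, and at most $2^i$ split intervals have length $2^{-i}$. For $T\geq3$ this gives the general bound
\begin{align*}
R_T\leq\phi(1/2)+\sum_{k=1}^{T-2}\phi\big(2^{-\lfloor\log k\rfloor}\big).
\end{align*}
For $\phi(r)=Kr^p$ the sum is at most $K\sum_{i=0}^{\lfloor\log T\rfloor}2^{(1-p)i}$, and \eqref{eq:claimed} follows.
\end{remark}

\subsection{Convex Extension}\label{sec:convex}
Theorem 4 of \cite{source} was also derived from the general bound that we have just disproved. Its conclusion is nevertheless correct. Since the single-query estimate is unavailable, this takes a longer argument, based on total variation.

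\begin{lemma}\label{lem:var}
Suppose $|u(x)-u(e)|\leq|x-e|$ for all $x$ and all local extrema $e$. If a closed interval $V$ contains a local extremum, then the total variation of $u$ on $V$ is at most $|V|$.
\end{lemma}
\begin{proof}
Let $E$ be the closure of the set of local extrema in $V$. By continuity, the hypothesis holds for every $e\in E$, and $u$ is monotone on the closure of each component of $V\setminus E$. Given a finite partition of $V$, add the endpoints of the components that contain partition points, and then delete the points interior to those components. The variation sum does not decrease. Every resulting subinterval has an endpoint in $E$, so it contributes at most its length.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\phi$ be convex, and let $f$ be continuous and $\phi$-regular. Then, for every $T\geq1$,
\begin{align*}
R_T\leq\phi(1)\left(\tfrac32+\log T\right)\leq\phi(1)\log(3T).
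\end{align*}
\end{theorem}
\begin{proof}
If $\phi$ vanishes at a positive argument, the set of global minimizers is open and closed, so $f$ is constant. Otherwise $\phi$ is strictly increasing. Scale $f$ and $\phi$ so that $\phi(1)=1$, which gives $\phi(r)\leq r$. The queries $0$, $1$ and $1/2$ cost at most $3/2$ together, so we may assume $T\geq3$.

Every other query is the midpoint $m_J$ of a split interval $J\neq[0,1]$. Sums over $J$ range over these intervals, and $b_J=\min_Ju$. Call a final gap $I$ \emph{low} if $\min_Iu\leq|I|/2$, and let $\lambda$ be the total length of the low gaps. We prove that
\begin{align}
\sum_Jb_J&\leq1-\lambda/2,\label{eq:a}\\
\sum_J\big(u(m_J)-b_J\big)&\leq\sum_J|J|+\lambda/2,\label{eq:b}\\
1+\sum_J|J|&\leq\log(T-1).\label{eq:c}
\end{align}
Together they give $R_T\leq3/2+\log(T-1)$.

For \eqref{eq:a}, assign to $J$ the final gap $I$ that starts at $m_J$. This assignment is injective. The split interval of which $I$ is a half lies in $J$, so $b_J\leq|I|$ by Lemma~\ref{lem:split}. If $I$ is low, then $b_J\leq|I|/2$. Summing proves \eqref{eq:a}.

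For \eqref{eq:b}, group the intervals $J$ into maximal runs of adjacent intervals of equal length. Consider a run with union $U=[y,z]$ and common length $2h$. If $U$ contains a local extremum, the run contributes at most $|U|$ to the left side, by Lemma~\ref{lem:var}. Otherwise $u$ is monotone on $U$, and by symmetry we take it to be increasing. Then $y>0$, since $y$ is not a local minimum.

Let $I=[w,y]$ be the gap ending at $y$ when $[y,y+2h]$ was split. Maximality of the run gives $|I|\geq2h$, and the selection rule gives
\begin{align*}
u(y)-\phi(h)\leq\min(u(w),u(y))-\phi(|I|/2).
\end{align*}
Hence $|I|=2h$ and $u(w)\geq u(y)$. By maximality again, $I$ is a final gap. It is low because $u(y)\leq h$ by Lemma~\ref{lem:split}.

Let $e_I$ be a minimizer of $u$ on $I$, fixed once for each gap. Since $y$ is not a local minimum, $u(e_I)<u(y)\leq u(w)$. So $e_I$ is interior to $I$ and is a local minimum. The run contributes at most
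\begin{align*}
u(z-h)-u(e_I)\leq|U|+\big(|y-e_I|-|I|/2\big).
\end{align*}
A gap $I$ arises in this way from at most two runs, one at each of its endpoints. With one run, the term in parentheses is at most $|I|/2$. With two runs, the two terms add up to zero. This proves \eqref{eq:b}.

Finally, \eqref{eq:c} is the usual entropy bound. Each of the $T-1$ final gaps $I$ lies in exactly $\log(1/|I|)$ split intervals, counting $[0,1]$. The left side of \eqref{eq:c} therefore equals $\sum_I|I|\log(1/|I|)$, which is at most $\log(T-1)$ by Jensen's inequality.
\end{proof}

With $\phi=Mg$ this is \cite[Theorem 4]{source}, and with $\phi(r)=Kr$ it is the case $p=1$ of \cite[Theorem 3]{source}. By Theorem~\ref{thm:counter}, the logarithm cannot be removed for this class.

\begin{remark}
Continuity of $f$ is not listed explicitly in \cite[Theorem 4]{source}, but it cannot be dropped. Take $\phi(r)=r$, an odd $T\geq3$ and $0<\epsilon<2^{-T}$. Let $f(x)=x$ at rational $x<1$ and $f(x)=\epsilon x$ elsewhere. The only local extremum is $0$, so $f$ is $\phi$-regular. After $0,1,1/2$, the method queries the pairs $2^{-k},1-2^{-k}$ for $k=2,3,\ldots$ in turn up to time $T$, and so $R_T=T/2$.
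\end{remark}

\end{document}
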